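# Recovering the censoring from the increments of an imprecisely known Kaplan–Meier curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that all that remains of a right-censored sample of known size $n$ is its Kaplan–Meier curve on a fixed interval, altered by an arbitrary error of sup-norm at most $\varepsilon$. We find the minimax rate for estimating the Greenwood variance, logarithmic factors included, for every $\varepsilon$ outside $[1/(4n),6/n)$. The lifetime density is assumed Hölder of order $\beta\ge2$, both it and the probability of being at risk are bounded away from zero, and the censoring law is otherwise arbitrary. The rate is $n^{-1/2}$ for $\varepsilon<1/(4n)$, but only $n^{-1/4}$ for $\varepsilon=6/n$. Uniformly consistent estimation of the variance, or of the censoring distribution in $L^1$, is possible if and only if $\varepsilon=o\{(n^{-1}\log n)^{(\beta+1)/(2\beta+1)}\}$. The lower bound for $\varepsilon$ of order $1/n$ rests on a coupling of two Poisson processes with close intensities which avoids the logarithm of the Hungarian construction.

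*Key words and phrases.* Random censorship, increments, Greenwood variance, minimax rates, stochastic geyser problem, coupling.

## 1. Statistical motivation and main results

Let $X_1,\dots,X_n$ be independent nonnegative lifetimes with distribution function $F$. Let $Y_1,\dots,Y_n$ be independent censoring times in $[0,\infty]$, independent of the lifetimes, with distribution function $G$. Put $Z_i=\min(X_i,Y_i)$ and $\delta_i=\mathbb 1\{X_i\le Y_i\}$. We work on $[0,1]$, where $F$ will have a density $f$, and $\|\cdot\|$ is the sup-norm on this interval. The estimator of Kaplan and Meier (1958) is
$$F_n(t)=1-\prod_{i:Z_i\le t}\Big(1-\frac{\delta_i}{\#\{j:Z_j\ge Z_i\}}\Big).$$
With $\bar G(t)=1-G(t-)$, the limiting variance of $n^{1/2}(F_n(1)-F(1))$ is $(1-F(1))^2V$, where
$$V=V(F,G)=\int_0^1\frac{f(t)\,dt}{(1-F(t))^2\,\bar G(t)}\tag{1.1}$$
[see Gill (1980)]. We call $V$ the Greenwood variance. Its usual estimator needs the individual data, whereas a published study often supplies only a picture of $F_n$.

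The limit laws of Deheuvels and Einmahl (2000) show that the censoring leaves its mark on this picture at every scale. At the smallest scale, the steps of $F_n$ near $t$ have height about $1/(n\bar G(t))$. For continuous $G$, continuous positive $f$, and windows $h_n$ in their standard range, their Corollary 3.1 gives, on intervals $[a,b]$ interior to the support,
$$\Big\{\frac{n}{2h_n\log(1/h_n)}\Big\}^{1/2}\sup_{\substack{a\le t\le b\\0\le u\le h_n}}\big|(F_n-F)(t+u)-(F_n-F)(t)\big|\to\sup_{[a,b]}\Big(\frac f{\bar G}\Big)^{1/2}\quad\text{a.s.}\tag{1.2}$$
The limit in (1.2) is unaffected by errors in $F_n$ which are far larger than a step. This suggests the inverse problem treated here: how much do the increments of $F_n$ reveal about the censoring, when $F$ is unknown and $F_n$ is known only to a given precision?

Fix $\beta\ge2$ and $L\ge20$. Let $\mathscr P$ be the set of pairs $(F,G)$ such that:

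- **(F1)** $F(0)=0$, and $F$ has on $[0,1]$ a density $f\ge1/L$ whose Hölder norm $\|f\|_\beta$ of order $\beta$ is at most $L$;
- **(F2)** $(1-F(1))(1-G(1))\ge1/L$.

Here $\|f\|_\beta$ is the largest of the sup-norms of $f,\dots,f^{(\lceil\beta\rceil-1)}$ and the Hölder constant of exponent $\beta-\lceil\beta\rceil+1$ of the last of these. Note that $V\le L^2$ on $\mathscr P$.

An *$\varepsilon$-reading* is a random element $\tilde F$ of $D[0,1]$, defined jointly with the data, such that $\|\tilde F-F_n\|\le\varepsilon$. The error may depend in any way on the data and on $(F,G)$. Set
$$R_n(\varepsilon)=\inf_T\ \sup_{(F,G)\in\mathscr P}\ \sup_{\tilde F}\ \mathbb E\,|T(\tilde F)-V(F,G)|,\tag{1.3}$$
where $\tilde F$ runs over the $\varepsilon$-readings, and the measurable map $T$ may depend on $n,\varepsilon,\beta$ and $L$.

Besides $1/n$, two levels of precision matter:
$$\varepsilon_n'=n^{-1/2-2/(4\beta+1)},\qquad \varepsilon_n''=(n^{-1}\log n)^{(\beta+1)/(2\beta+1)}.$$
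Put $p=1+\log\max(1,\varepsilon/\varepsilon_n')$,
$$r'=\big(n^{2\beta+2}\varepsilon^{4\beta+2}p^{-(2\beta+1)}\big)^{1/(4\beta+3)},\qquad r''=(n/p)^{1/2}\varepsilon^{(2\beta+1)/(2\beta+2)},$$
and
$$r_n(\varepsilon)=\begin{cases}n^{-1/2},&0\le\varepsilon<1/(4n),\\ (n\varepsilon^2)^{1/4},&6/n\le\varepsilon\le\varepsilon_n',\\ \min(r',r'',1),&\varepsilon>\varepsilon_n'.\end{cases}\tag{1.4}$$

**THEOREM 1.1.** *Let $\beta\ge2$ and $L\ge20$. There are finite constants $C$ and $n_0$, depending only on $\beta$ and $L$, such that, for all $n\ge n_0$ and all $\varepsilon\in[0,1/(4n))\cup[6/n,\infty)$,*
$$C^{-1}r_n(\varepsilon)\le R_n(\varepsilon)\le C\,r_n(\varepsilon).$$

The theorem distinguishes four kinds of readings.

1. *Sharp readings*, $\varepsilon<1/(4n)$. Every step can be located, and the rate is that of the full data.
2. *Fine readings*, $6/n\le\varepsilon\le\varepsilon'_n$. The rate does not depend on $\beta$. An error of six minimal steps already halves its exponent.
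3. *Coarse readings*, $\varepsilon'_n<\varepsilon=o(\varepsilon_n'')$. Oscillations of $F$ can imitate sampling noise, and the rate depends on $\beta$.
4. *Insufficient readings*, with $\varepsilon$ at least of order $\varepsilon_n''$. The risk stays away from zero.

**REMARK 1.1.** (i) For $\beta=2$ the two levels are $n^{-13/18}$ and $(n^{-1}\log n)^{3/5}$. In general, $\varepsilon_n''$ is the order of the oscillations in (1.2) at the window $h$ for which they equal $h^{\beta+1}$, the local distance from $F$ to a polynomial.

(ii) For $1/(4n)\le\varepsilon<6/n$, monotonicity places $R_n(\varepsilon)$ between the orders $n^{-1/2}$ and $n^{-1/4}$. We do not determine the rate in this interval.

(iii) The lower bounds concern worst-case errors. They need not apply when the error mechanism is known, or when numbers at risk accompany the curve. They are proved with censoring at the origin only. Spreading this atom over $(0,n^{-2})$ changes the curve with probability $O(1/n)$, so they remain true if $G$ is required to be continuous.

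We now describe an estimator which attains the rate for fine and coarse readings. Both $r'$ and $r''$ increase continuously with $\varepsilon$. Let $\bar\varepsilon_n$ be the point where their minimum reaches $1$. For $6/n\le\varepsilon\le\bar\varepsilon_n$, put
$$r=r_n(\varepsilon),\qquad h=\frac{n\varepsilon^2}{pr^2},\qquad Q=\lceil1/r\rceil,\qquad\nu=\lceil r/h\rceil,\qquad a=\frac1{Q\nu}.\tag{1.5}$$
Cut $(0,1]$ into $Q$ equal cells, each made of $\nu$ windows $I_i=((i-1)a,ia]$. Fix a left-continuous step function $K$, vanishing outside $(0,1]$, which has $\int K^2=1$ and is orthogonal to the polynomials of degree less than $\beta$. With $K_i(t)=K(t/a-i+1)$, let
$$\tilde W_i=(n/a)^{1/2}\int K_i\,d\tilde F.$$
This is a finite linear combination of increments of $\tilde F$. For an even integer $q$, let $m_q$ be the $q$th standard normal moment. For $t$ in the cell $B$, put
$$\hat s(t)=\Big\{\frac1{\nu m_q}\sum_{I_i\subset B}\tilde W_i^{\,q}\Big\}^{1/q},\qquad\hat w(t)=\max(1-\tilde F(t),1/L)^{-2},\tag{1.6}$$
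and set $\hat V=\min\{L^2,\int_0^1\hat w\hat s^2\}$.

**THEOREM 1.2.** *There are positive constants $\kappa$, $C$ and $n_0$, depending only on $\beta$, $L$ and $K$, with the following property. Take $q=2\lceil\kappa p\rceil$. Then, for $n\ge n_0$, $6/n\le\varepsilon\le\bar\varepsilon_n$, $(F,G)\in\mathscr P$ and every $\varepsilon$-reading,*
$$\mathbb E|\hat V-V|\le Cr,\qquad\mathbb E\int_0^1\big|\min(\hat s^2,L^2)-f/\bar G\big|\le Cr^{1/2}.$$

The exponent $q$ is bounded for fine readings. It grows to order $\log n$ as the reading deteriorates, so that (1.6) comes to resemble the maximal increment in (1.2).

The closest antecedent of our problem is the stochastic geyser problem. Bártfai (1966) showed that the step law of a random walk with an exponential moment can be recovered from one path observed with errors $o(\log n)$. Erdős and Rényi (1970) derived this from their law for increments, and the construction of Komlós, Major and Tusnády (1975) shows that errors $O(\log n)$ are too large. These results concern identification and do not give rates.

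Variance estimation from a perturbed diffusion path has been studied for rounding errors by Delattre and Jacod (1997) and for independent errors by Gloter and Jacod (2001). In both cases the error mechanism is specified. The effect of an unknown smooth mean on variance estimation was analyzed by Hall and Carroll (1989) and by Wang, Brown, Cai and Levine (2008). From the latter we borrow the idea of a bounded random mean which imitates extra variance.

On the applied side, Guyot, Ades, Ouwens and Welton (2012) give a widely used algorithm for reconstructing data from digitized survival curves. Tai, Wang and Wells (2026) study the sensitivity of such reconstructions to the unknown censoring. We know of no earlier minimax analysis of (1.3).

Section 2 states the coupling behind the rate $n^{-1/4}$. Section 3 treats the recovery of $G$ and confidence intervals. The three theorems are proved in Section 4.

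## 2. A nonstandard coupling of Poisson processes

To bound $R_n(\varepsilon)$ from below, we must couple two Kaplan–Meier curves with different step heights so that they stay within $2\varepsilon$ of each other. Passing through a Wiener process costs order $\log n$ steps, by the geyser theorem. For errors of a few steps we need the following direct construction.

**THEOREM 2.1.** *There are an absolute constant $C$ and a function $\omega$, with $\omega(\tau)\to0$ as $\tau\to\infty$, for which the following holds. Whenever $0<\eta\le\tau^{-1/4}\log\tau$ and $1\le D\le\tau$, one can construct Poisson processes $N$ and $N'$, of intensities $1$ and $1+\eta$, such that*
$$\mathbb P\Big\{\sup_{0\le t\le\tau}|N'(t)-(1+\eta)N(t)|>D+11\Big\}\le\frac{C\eta^2\tau^{1/2}}D+\omega(\tau).$$

In particular, if $\eta=o(\tau^{-1/4})$, the discrepancy can be kept at most $12$ with probability tending to one. By comparison, adding an independent process of intensity $\eta$ to $N$ gives a discrepancy of order $(\eta\tau)^{1/2}$ when $\eta\tau\to\infty$.

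**REMARK 2.1.** The order $\eta^2\tau^{1/2}$ cannot be improved for $\tau^{-1/4}\le\eta\le1$. Fix $A\ge1$, let $\tau$ be large, and cut $[0,\tau]$ into $\lceil A/\eta^2\rceil$ intervals of common length $\ell\ge1$. Consider the root mean squares of the centered increments of $(1+\eta)N$ and of $N'$ over these intervals. By Chebyshev's inequality, with probability at least $1-C/A$, they are within a factor $1\pm\eta/20$ of $(1+\eta)\ell^{1/2}$ and $(1+\eta)^{1/2}\ell^{1/2}$, respectively. They then differ by at least $\eta\ell^{1/2}/4$. By Minkowski's inequality, under any coupling, the discrepancy is then at least $\eta\ell^{1/2}/8\ge\eta^2\tau^{1/2}/(128A)^{1/2}$.

## 3. Applications

### 3.1. Recovery of the censoring distribution

**COROLLARY 3.1.** *Let $\beta\ge2$, $L\ge20$ and $\varepsilon_n\ge0$. The following statements are equivalent:*

*(i) $\varepsilon_n=o(\varepsilon_n'')$;*

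*(ii) $R_n(\varepsilon_n)\to0$;*

*(iii) there are estimators $\hat G_n$, based on the reading alone, such that $\mathbb E\int_0^1|\hat G_n-G|\to0$ uniformly over $\mathscr P$ and over all $\varepsilon_n$-readings.*

PROOF. Take $\varepsilon=x\varepsilon_n''$ with $x>0$ fixed. Then $p/\log n$ has a positive limit not depending on $x$, and $r''=x^{(2\beta+1)/(2\beta+2)}(p^{-1}\log n)^{1/2}$. Moreover $r''\le r'$ for large $n$, by (4.3) below. Since $R_n$ is nondecreasing, Theorem 1.1 shows that (i) and (ii) are equivalent.

Assume (i). We may increase $\varepsilon_n$ to at least $6/n$, and then $r\to0$. On each cell, let $\hat f$ be $Q$ times the increment of $\tilde F$. By Fact 4.1 and Lemma 4.1,
$$\mathbb E\|\hat f-f\|\le C\{Q^{-1}+Q(\varepsilon_n+n^{-1/2})\}\le Cr.$$
Truncate $\hat s^2$ to $[1/L,L^2]$ and put $\hat G_n=1-\hat f/\hat s^2$. Theorem 1.2 gives (iii).

If (i) fails, then along a subsequence the two censoring laws used in Section 4.4 remain a fixed distance apart in $L^1$. Lemma 4.2 then excludes (iii). $\square$

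### 3.2. Confidence intervals from the curve alone

Let $z_\alpha$ be the upper $\alpha/2$ quantile of the standard normal law.

**COROLLARY 3.2.** *Let $(F,G)\in\mathscr P$ and $6/n\le\varepsilon_n=o(\varepsilon_n'')$. For any sequence of $\varepsilon_n$-readings, the interval with endpoints*
$$\tilde F(1)\pm z_\alpha(1-\tilde F(1))(\hat V/n)^{1/2}$$
*covers $F(1)$ with probability tending to $1-\alpha$.*

PROOF. We have $\varepsilon_n=o(n^{-1/2})$, and $\hat V\to V>0$ in probability. Apply the central limit theorem for $F_n(1)$ [Gill (1980)]. $\square$

## 4. Proofs

### 4.1. Preliminary results and notation

Outside Section 4.3, $n$ is large, and $C$ and the constants implied by $O(\cdot)$ depend only on $\beta$, $L$ and the fixed function $K$. Write $\gamma=2\beta+1\ge5$.

**LEMMA 4.1.** *For $6/n\le\varepsilon\le\bar\varepsilon_n$, we have $\varepsilon=r(hp/n)^{1/2}$ and*
$$e^{(p-1)/3}\le r^2/h\le e^{2p},\qquad h\ge n^{-1/2},\tag{4.1}$$
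$$nh^\gamma\le r\max(1,rp).\tag{4.2}$$
*If $\varepsilon\le\varepsilon_n'$, then $h=r^2$. Otherwise equality holds in (4.2). In particular, $n^{-1/4}\le h^{1/2}\le r$, $p\le C\log n$ and $h/4\le a\le h$.*

PROOF. If $\varepsilon\le\varepsilon_n'$, then $p=1$, $h=r^2=n^{1/2}\varepsilon$ and $nr^{2\gamma-1}\le1$, and the assertions follow.

Let now $x=\varepsilon/\varepsilon_n'=e^{p-1}>1$. The definitions give
$$(r''/r')^{2\gamma+1}=1/(pr''),\qquad nh^\gamma=(r')^{2\gamma+1}r^{-2\gamma}.\tag{4.3}$$
Hence either $r=r'\le1/p$ and $nh^\gamma=r$, or $r=r''\ge1/p$ and $nh^\gamma=pr^2$. In both cases $p^{-1/(2\gamma+1)}\le r/r'\le1$. The definitions also give
$$r^2/h=(r/r')^4(x^2/p)^{(2\gamma-1)/(2\gamma+1)}.$$
As $1\le p\le x$, this lies between $x^{(2\gamma-5)/(2\gamma+1)}\ge x^{1/3}$ and $x^2$. Finally, $nh^\gamma\ge r\ge h^{1/2}$ implies $h\ge n^{-1/2}$. $\square$

Let $H_n^{(1)}(t)=n^{-1}\sum_i\delta_i\mathbb 1\{Z_i\le t\}$. Let $G_n$ be the product-limit estimator of $G$, and put $\bar G_n(t)=1-G_n(t-)$ and $\Delta_n=\|F_n-F\|+\|G_n-G\|$.

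**FACT 4.1.** On $[0,1]$, $dF_n=dH_n^{(1)}/\bar G_n$ almost surely. Uniformly over $\mathscr P$, $\mathbb P(n^{1/2}\Delta_n>x)\le Ce^{-x^2/C}$ for all $x>0$.

The identity is (4.14) of Deheuvels and Einmahl (2000). Bitouzé, Laurent and Massart (1999) prove that $\mathbb P(n^{1/2}\|(1-G)(F_n-F)\|>x)\le2.5e^{-2x^2+Cx}$, with an absolute constant $C$. If $H$ and $H_n$ are the true and empirical distribution functions of the $Z_i$, then $(1-F)|G_n-G|\le|H_n-H|+|F_n-F|$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives the bound for $G_n$.

**FACT 4.2.** Let $N$ be a Poisson process of intensity $1$.

(i) The empirical distribution function of $m$ independent lifetimes, restricted to $[0,1]$, is within total variation distance $F(1)$ of $N(mF(\cdot))/m$ [Barbour and Hall (1984)].

(ii) One can couple $N$ with a Wiener process $W$ so that $\sup_{u\le\tau}|N(u)-u-W(u)|=O_{\mathbb P}(\log\tau)$ [Komlós, Major and Tusnády (1975)].

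Call two laws on $D[0,1]$ *$(x,\alpha)$-close* if they have a coupling under which the sup-distance exceeds $x$ with probability at most $\alpha$. By gluing couplings, both parameters add along a chain of laws. Laws within total variation distance $\alpha$ are $(0,\alpha)$-close. We use the following form of Le Cam's two-point argument.

**LEMMA 4.2.** *Consider two priors on $\mathscr P$. Suppose that a parameter with values in a metric space is constant under each of them, the two values being at distance $d$. If the two marginal laws of $F_n$ are $(2\varepsilon,1/2)$-close, then the minimax risk for estimating the parameter from an $\varepsilon$-reading is at least $d/4$.*

PROOF. Couple the two experiments. When the two curves are within $2\varepsilon$, let both readings be their average. Otherwise, let each reading be its own curve. Conditionally on the parameters, these are $\varepsilon$-readings. They coincide with probability at least $1/2$, so the two average risks add up to at least $d/2$. $\square$

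### 4.2. Proofs of Theorem 1.2 and of the upper bounds in Theorem 1.1

PROOF OF THEOREM 1.2. The quantities to be bounded are at most $L^2$. We may therefore assume that $r$ is smaller than any prescribed constant.

*Step 1: moments of the linearized increments.* Put
$$W_i=(n/a)^{1/2}\int\frac{K_i}{\bar G}\,dH_n^{(1)}=\sum_{j=1}^nU_{ij},\qquad U_{ij}=\frac{\delta_jK_i(Z_j)}{(na)^{1/2}\bar G(Z_j)}.$$
By (4.1), $|U_{ij}|\le C(na)^{-1/2}\le Ch^{1/2}$. Let $\mu_i$ and $v_i^2$ be the mean and variance of $W_i$. Since $\mu_i=(n/a)^{1/2}\int K_if$, (F1) and the vanishing moments of $K$ give
$$\mu_i^2\le Cnh^\gamma,\qquad v_i^2=a^{-1}\int K_i^2f/\bar G-\mu_i^2/n.\tag{4.4}$$
If $r\le\kappa\le1$, then $nh^\gamma\le q$ by (4.2), and $q\le C\log n$. Thus $v_i$ is bounded above and away from zero. By Bernstein's inequality, the $L^{2q}$-norm of $W_i$ is at most $Cq^{1/2}$. This remains true if one summand is removed, or if some summands are replaced by independent normal variables with the same means and variances.

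Let $\zeta$ be standard normal. We claim that there is a constant $C_0\ge2$, independent of $\kappa$, such that $v_i\ge2/C_0$ and
$$|\mathbb EW_i^q-\mathbb E(\mu_i+v_i\zeta)^q|\le C_0^qm_qh^{1/2},\tag{4.5}$$
$$\operatorname{Var}\Big(\sum_ib_iW_i^q\Big)\le C_0^qm_q^2\sum_ib_i^2\quad\text{for all real }b_i.\tag{4.6}$$
For (4.5), replace the summands by normal ones one at a time and expand $x^q$ to third order. The centered third absolute moments add up to $O(h^{1/2})$. The third derivative contributes a factor at most $q^3(Cq^{1/2})^{q}$, and $m_q\ge(q/e)^{q/2}$.

For (4.6), note that for each $j$ at most one of the $U_{ij}$ is nonzero. The Efron–Stein inequality [Boucheron, Lugosi and Massart (2013), Theorem 3.1], applied by deleting one observation, bounds the variance by
$$n\sum_ib_i^2q^2\,\mathbb EU_{i1}^2\;\mathbb E(|W_i-U_{i1}|+C)^{2q-2}.$$
Since $n\mathbb EU_{i1}^2\le C$, the claim follows.

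We now fix $\kappa=1/(36\log C_0)$. By (4.1),
$$C_0^{3q}h^{1/2}\le Cr.\tag{4.7}$$

*Step 2: the estimator built from the $W_i$.* For a cell $B$, let
$$A_B=(\nu m_q)^{-1}\sum_{I_i\subset B}W_i^q,\qquad\bar A_B=\mathbb EA_B.$$
On $B$, put $s=A_B^{1/q}$ and $\bar s=\bar A_B^{1/q}$. The inequality $\binom q{2j}m_{q-2j}\le m_qq^j/(2j)!$ gives
$$1\le\frac{\mathbb E(\mu_i+v_i\zeta)^q}{m_qv_i^q}\le\cosh(q^{1/2}\mu_i/v_i).$$
The right side, raised to the power $2/q$, is at most $\exp\{C\min(\mu_i^2,|\mu_i|q^{-1/2})\}$. By (4.2) and (4.4), this is $1+O(r)$.

Together with (4.5) and (4.7), this shows that $\bar A_B\ge C_0^{-q}$. It also shows that $\bar s^2$ lies, up to $O(r)$, between the infimum and the supremum of $f/\bar G$ on $B$. The total variation of $f/\bar G$ is at most $C$, and the cells have length at most $r$. Hence
$$\int_0^1|\bar s^2-f/\bar G|\le Cr.\tag{4.8}$$
By (4.6) and (4.7),
$$\mathbb E(A_B/\bar A_B-1)^2\le C_0^{3q}/\nu\le C_0^{3q}h/r\le Cr.\tag{4.9}$$

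Put $\theta=2/q\le1$ and $w=(1-F)^{-2}$. For $x\ge0$ we have $|x^\theta-1-\theta(x-1)|\le(x-1)^2$. By (4.9), the integral $\int w(s^2-\bar s^2)$ therefore differs in $L^1(\mathbb P)$ by $O(r)$ from
$$\sum_B\theta\,(A_B/\bar A_B-1)\int_Bw\bar s^2.$$
This sum is centered, and by (4.6) its variance is at most $CC_0^{3q}a\le Cr^2$. Using also (4.8), (4.9) and $|x^\theta-1|\le|x-1|$, we obtain
$$\mathbb E\Big|\int_0^1ws^2-V\Big|\le Cr,\qquad\mathbb E\int_0^1|s^2-f/\bar G|\le Cr^{1/2}.\tag{4.10}$$

*Step 3: return to the reading.* Let $E$ be the event that $\Delta_n\le n^{-1/4}$ and that $H_n^{(1)}$ gives mass at most $2La$ to every window. By Fact 4.1 and Bernstein's inequality, $\mathbb P(E^c)\le C/n$. On $E$, we have $\|\hat w-w\|\le Cr$ and
$$|\tilde W_i-W_i|\le C(n/a)^{1/2}(\varepsilon+a\Delta_n)\quad\text{for all }i.$$
Since $m_q^{1/q}\ge(q/e)^{1/2}$, Minkowski's inequality and Lemma 4.1 give, on $E$,
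$$\|\hat s-s\|\le C\{n/(hp)\}^{1/2}(\varepsilon+h\Delta_n)\le Cr(1+n^{1/2}\Delta_n).$$
By Jensen's inequality, $\mathbb Es^2\le\bar s^2\le C$. The Cauchy–Schwarz inequality then yields $\mathbb E\,\mathbb 1_E\int|\hat s^2-s^2|\le Cr$. Both assertions now follow from (4.10). $\square$

This proves the upper bound in Theorem 1.1 for $6/n\le\varepsilon\le\bar\varepsilon_n$. For larger $\varepsilon$ the bound is trivial.

Let now $\varepsilon<1/(4n)$. The jumps of $F_n$ are at least $1/n$, and at each point the jump of $\tilde F$ differs from that of $F_n$ by less than $1/(2n)$. The jump times $t_1<\dots<t_k$ of $F_n$ in $(0,1]$ are therefore the points where $\tilde F$ jumps upward by more than $1/(2n)$. Let $\mathscr X$ be the set of vectors $x$ such that
$$1/n\le x_1\le\dots\le x_k\le2L/n,\qquad|x_1+\dots+x_i-\tilde F(t_i)|\le\varepsilon\quad(1\le i\le k).$$
Estimate $V$ by the minimum over $\mathscr X$ of $\Lambda(x)=n\sum_i\hat w(t_i)x_i^2$, and by $0$ if $\mathscr X$ is empty. This estimator is bounded.

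The sequence $\hat w(t_i)$ has variation at most $C(1+k\varepsilon)\le C$. For $x,x'\in\mathscr X$, the sequence $n\hat w(t_i)(x_i+x_i')$ thus has bounded supremum and variation, while the partial sums of $x_i-x_i'$ are at most $2\varepsilon$ in absolute value. Summation by parts gives $|\Lambda(x)-\Lambda(x')|\le C\varepsilon$.

If $\Delta_n\le1/(2L)$, the true jumps $1/(n\bar G_n(t_i))$ form an element of $\mathscr X$, at which
$$\Lambda=\int_0^1\frac{\hat w}{\bar G_n}\,dF_n=\int_0^1\frac w{\bar G}\,dF_n+O(\varepsilon+\Delta_n)=V+O(\varepsilon+\Delta_n).$$
The last equality holds because $w/\bar G$ is monotone and bounded. Fact 4.1 now gives $R_n(\varepsilon)\le Cn^{-1/2}$.

### 4.3. Proof of Theorem 2.1

We build both processes in blocks of about $1/\eta$ points, and give $N'$ exactly one extra point in each block. The block sizes are adjusted so that corresponding blocks end at almost the same time. The remaining discrepancy moves slowly, and we confine it by a small change in the intensity of $N'$. The confining drift blows up at the boundary, as in the pursuit of a Wiener path by Lifshits and Setterqvist (2015).

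**LEMMA 4.3.** *Let $\Gamma$ have the Gamma$(k)$ law, and let $\Gamma'$ be its increasing transform with the Gamma$(k+1)$ law. For every $j\ge1$ there is a constant $C_j$ such that $\mathbb E|\Gamma'-\Gamma-1|^j\le C_jk^{-j/2}$ for all integers $k\ge1$.*

PROOF. We may take $k$ large. The two distribution functions differ at $x$ by $\pi(x)=x^ke^{-x}/k!$, which is also the density of $\Gamma'$. Hence
$$\int_\Gamma^{\Gamma'}\pi(y)\,dy=\pi(\Gamma).$$
Suppose that $|\Gamma-k|\le k/10$, and put $u=2(|\Gamma-k|+2)/k\le1/4$. On $[\Gamma,\Gamma+2]$ we have $|(\log\pi)'(y)|=|k/y-1|\le u$. It follows that $e^{-2u}\le\Gamma'-\Gamma\le e^{2u}$, so that $|\Gamma'-\Gamma-1|\le4u$. The complementary event has probability exponentially small in $k$, and its contribution is negligible by the Cauchy–Schwarz inequality. $\square$

PROOF OF THEOREM 2.1. Throughout, $\tau$ is large and all estimates are uniform in $\eta$ and $D$. Put
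$$\rho=1+\eta,\qquad b=\tau^{-3/25},\qquad l_*=\lceil3\eta\tau\rceil,\qquad d(y)=1-y^2/D^2.$$
Let $A$ be an absolute constant, to be chosen in Step 2.

*Step 1: the construction.* Start from $k_0=t_0=t_0'=0$. Before step $l$, the process $N$ has been constructed up to time $t_l$ with $k_l$ points, and $N'$ up to time $t_l'$ with $k_l+l$ points. Put
$$S_l=l-\eta k_l-\rho(t_l'-t_l),\qquad k_{l+1}=\Big\lfloor\frac{l+1-S_l}\eta\Big\rfloor,$$
$$k=k_{l+1}-k_l,\qquad\theta=\frac{A\eta S_l}{(k+1)D^2d(S_l)}.$$
Draw a new pair $(\Gamma,\Gamma')$ as in Lemma 4.3, and set
$$t_{l+1}=t_l+\Gamma,\qquad t_{l+1}'=t_l'+(1+\theta)\Gamma'/\rho.$$
Give $N$ the point $t_{l+1}$ and $k-1$ independent uniform points in $(t_l,t_{l+1})$. Give $N'$ the images of these $k$ points under the increasing affine map of $[t_l,t_{l+1}]$ onto $[t_l',t_{l+1}']$, together with one more independent uniform point in the latter interval.

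Say that step $l$ *fails* if $|S_{l+1}-S_l|>b$ or $d(S_{l+1})<\tau^{-1/20}$. After the first failure, or after $l_*$ steps, continue $N$ and $N'$ with independent exponential spacings of means $1$ and $1/\rho$.

With $S_{-1}=0$, the definition of $k_l$ gives
$$0\le l-\eta k_l-S_{l-1}<\eta.\tag{4.11}$$
Consequently, as long as no failure has occurred,
$$\frac1{2\eta}\le k\le\frac2\eta,\qquad|t_l'-t_l|\le2b,\qquad(k+1)|\theta|\le A\eta\tau^{1/20}\le\eta^{1/2}.\tag{4.12}$$
In particular, the construction is well defined.

Given the past, the $k$ new spacings of $N$ are independent standard exponentials. Thus $N$ is a Poisson process of intensity $1$. The $k+1$ new spacings of $N'$ are conditionally independent exponentials with mean $(1+\theta)/\rho$. The law of $N'$ will be corrected in Step 4.

*Step 2: failure is unlikely.* The increment $\Delta=S_{l+1}-S_l$ equals
$$\eta(\Gamma-k)-(\Gamma'-\Gamma-1)-\theta\Gamma'.$$
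Write $\mathbb E_l$ for expectation given the past. By Lemma 4.3 and (4.12),
$$\mathbb E_l\Delta=-\frac{A\eta S_l}{D^2d(S_l)},\qquad\mathbb E_l|\Delta|^j\le C_j\eta^{j/2},$$
with constants $C_j$ not depending on $A$. Let $\Delta^*=\Delta\mathbb 1\{|\Delta|\le b\}$. Since $\eta^{1/2}/b\le\tau^{-1/200}(\log\tau)^{1/2}$, a large fixed $j$ gives
$$\mathbb E_l\mathbb 1\{|\Delta|>b\}\le\tau^{-2},\qquad|\mathbb E_l\Delta^*-\mathbb E_l\Delta|\le\eta/\tau\le\eta/D.\tag{4.13}$$

Consider $U=d^{-40}\ge1$ on $(-D,D)$. We have $U'(y)=80yD^{-2}d(y)^{-41}$ and $U''\le CD^{-2}d^{-42}$. A move of size at most $b$ from $S_l$ changes $d$ by at most $3b\le d(S_l)/2$. Taylor's formula therefore gives an absolute constant $C'$ such that
$$\mathbb E_lU(S_l+\Delta^*)-U(S_l)\le\eta D^{-2}d(S_l)^{-42}\,(C'-80AS_l^2/D^2).$$
Choose $A=(C'+1)/40$. By treating separately the cases $S_l^2\ge D^2/2$ and $S_l^2<D^2/2$, we see that the right side is at most $\eta D^{-2}(C-d(S_l)^{-42})$.

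Sum this bound over the steps performed, and let $S^*$ be the sum of the corresponding $\Delta^*$. We obtain
$$\mathbb E\{U(S^*)-1\}+\eta D^{-2}\,\mathbb E\sum_ld(S_l)^{-42}\le Cl_*\eta D^{-2}.\tag{4.14}$$
By (4.13), a failure with $|\Delta|>b$ has probability at most $l_*\tau^{-2}$. Any other failure forces $U(S^*)>\tau^2$, which by (4.14) has probability $O(l_*\tau^{-2})$. Since $l_*\le\tau$, failure has probability $O(1/\tau)$.

*Step 3: the discrepancy.* With probability tending to one, the following three events all occur:

- no step fails;
- $N(\tau+1)<3\tau/2$;
- no subinterval of $[0,\tau+1]$ of length $2b$ contains ten points of $N$.

Indeed, the last event has probability at least $1-(\tau+1)(2b)^9\to1$.

On these events $k_{l_*}\ge3\tau/2$, so that $t_{l_*}>\tau+1$ and $t_{l_*}'>\tau$. Let $t'\le\tau$ belong to $[t_l',t_{l+1}')$, and let $t\in[t_l,t_{l+1})$ be its affine preimage. Then $N'(t')-N(t)\in\{l,l+1\}$ and $k_l\le N(t)\le k_{l+1}$. By (4.11),
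$$S_l-1\le N'(t')-\rho N(t)\le S_{l-1}+1+\eta.$$
Moreover $|t'-t|\le2b$, whence $|N(t')-N(t)|\le9$. Therefore
$$|N'(t')-\rho N(t')|\le D+1+\eta+9\rho\le D+11.$$

*Step 4: the law of $N'$.* Each $\Gamma$ is determined by $k$ and the corresponding $\Gamma'$. By induction, $k$, $\theta$ and the decision to stop are functions of the earlier spacings of $N'$ alone. By the chain rule and (4.14), the Kullback–Leibler divergence of the law of $N'$ from that of a Poisson process of intensity $\rho$ is
$$\mathbb E\sum_l(k+1)\{\theta-\log(1+\theta)\}\le\frac{2A^2\eta^3}{D^2}\,\mathbb E\sum_ld(S_l)^{-2}\le C\Big(\frac{\eta^4\tau}{D^2}+\eta^3\Big).$$
By Pinsker's inequality, $N'$ can be replaced by an exact Poisson process by modifying it on an event of probability at most $C\eta^2\tau^{1/2}/D+C\eta^{3/2}$. This proves the theorem. $\square$

### 4.4. Proof of the lower bounds in Theorem 1.1

Let $F^\circ$ be the uniform law on $[0,10]$. For $0\le\eta\le1$, let $G^\eta$ put mass $\eta/(1+\eta)$ at $0$ and the rest at $\infty$. Under $G^\eta$, the curve $F_n$ is the empirical distribution function of $M$ lifetimes, where $M$ is binomial with parameters $n$ and $1/(1+\eta)$. For any continuous $F$ with $F(0)=0$ and $F(1)=1/10$,
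$$V(F,G^\eta)=(1+\eta)/9.\tag{4.15}$$
Below, $c>0$ is a sufficiently small constant, and $C$ does not depend on $c$.

For $\eta=1$ and $\eta=1-cn^{-1/2}$, the laws of $M$ are within total variation distance $1/2$. Lemma 4.2 thus gives $R_n(\varepsilon)\ge cn^{-1/2}/36$ for every $\varepsilon\ge0$.

Since $R_n$ is nondecreasing, it remains to treat $6/n\le\varepsilon\le\bar\varepsilon_n$. Take $\eta=cr$. We compare $(F^\circ,G^\eta)$ with $(F,G^0)$, where $F$ may be random and $F(1)=1/10$. By (4.15) and Lemma 4.2, it suffices to make the two laws of $F_n$ $(2\varepsilon,1/2)$-close. This will give $R_n(\varepsilon)\ge cr/36$.

**The case $6\le n\varepsilon\le\log^2n$.** Take $F=F^\circ$. Given $M$, put
$$\tau=M/10,\qquad\eta_M=n/M-1,\qquad D=2n\varepsilon-11\ge n\varepsilon/6.$$
With probability tending to one, $\eta/2\le\eta_M\le2\eta\le\tau^{-1/4}\log\tau$. Theorem 2.1 then couples $N(\tau\,\cdot)/M$ and $N'(\tau\,\cdot)/n$ within $(D+11)/n=2\varepsilon$. The exceptional probability is at most
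$$Cc^2r^2n^{1/2}/(n\varepsilon)+o(1)=Cc^2+o(1).$$
Two applications of Fact 4.2(i) add $1/5$ to this probability, and the total is less than $1/2$.

**The case $n\varepsilon>\log^2n$.** Gaussian approximation is now accurate enough, and we work coordinate by coordinate in a wavelet basis. Let $\mathrm H$ be the Hellinger distance, that is, the $L^2$-distance between square roots of densities. For $T\ge1$, let $\xi_T$ be a standard normal variable conditioned to lie in $[-T,T]$. Put $\xi_0=0$, and let $\zeta$ be an independent standard normal variable.

**LEMMA 4.4.** *Let $0<\eta\le1$ and $z\ge1$. Suppose that either $T=0$ or $T\ge\max(1,4\eta^{1/2}z)$. There is a map $\Phi:\mathbb R\to\mathbb R$ such that, with an absolute constant $C$,*
$$\sup_y|\Phi(y)-y|\le C\eta ze^{-T^2/16},$$
*and the laws of $\Phi((1+\eta)^{1/2}\zeta)$ and $\zeta+\eta^{1/2}\xi_T$ satisfy $\mathrm H^2\le C\eta^2e^{-z^2/8}$.*

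PROOF. For $0\le t\le\eta$, let $\pi_t$ be the density of $\Xi_t=(1+\eta-t)^{1/2}\zeta+t^{1/2}\xi_T$. Put
$$m=\frac{t^{1/2}y}{1+\eta},\qquad u^2=\frac{1+\eta-t}{1+\eta}\in[1/2,1].$$
For $T\ge1$, the law of $\xi_T$ given $\Xi_t=y$ is $N(m,u^2)$ conditioned on $[-T,T]$. Let $\lambda(m)=m-\mathbb E(\xi_T\mid\Xi_t=y)$. Then $\lambda(0)=0$ and
$$\lambda'(m)=1-u^{-2}\operatorname{Var}(\xi_T\mid\Xi_t=y)\in[0,1],$$
since conditioning a normal law on an interval reduces its variance. If $|y|\le2z$, then $|m|\le T/2$. Both truncation points are then at least $T/2$ standard deviations away from $m$, so that $\lambda'(m)\le Ce^{-T^2/16}$. For $T=0$ we have $\lambda(m)=m$, and the same bounds on $\lambda'$ hold.

For $t>0$, direct differentiation gives $\partial_t\Xi_t=(\xi_T-m)/(2t^{1/2}u^2)$, with $m$ evaluated at $y=\Xi_t$. Therefore
$$\partial_t\pi_t+\partial_y(v\pi_t)=0,\qquad\text{where }v(t,y)=-\frac{\lambda(m)}{2t^{1/2}u^2}.$$
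We have $|\partial_yv|\le1$ and $|v|\le|y|$ everywhere, and $|v|\le Cze^{-T^2/16}$ for $|y|\le2z$. Also,
$$|\partial_y\log\pi_t(y)|=\frac{|y-t^{1/2}(m-\lambda(m))|}{1+\eta-t}\le|y|.$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[-z,z]$, vanishes off $[-2z,2z]$, and has $|\chi'|\le2$. Let $\Phi_t$ be the flow of the vector field $\chi v$, and put $\Phi=\Phi_\eta$. The bound on $|\Phi(y)-y|$ follows from that on $v$.

Let $\bar\pi_t=(\pi_t\circ\Phi_t)\Phi_t'$. The Hellinger distance in the statement equals $\mathrm H(\bar\pi_0,\bar\pi_\eta)$. By the continuity equation and a change of variable,
$$4\int(\partial_t\bar\pi_t^{1/2})^2=\int\frac{[\partial_y\{(1-\chi)v\pi_t\}]^2}{\pi_t}\le C\,\mathbb E\big[(1+\Xi_t^4)\mathbb 1\{|\Xi_t|\ge z\}\big]\le Ce^{-z^2/8}.$$
The last inequality holds because the tails of $\Xi_t$ are at most twice those of $N(0,2)$. Taking square roots and integrating over $t\in[0,\eta]$ completes the proof. $\square$

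Let $\{1\}\cup\{\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ be an orthonormal basis of $L^2[0,1]$ made of periodized compactly supported wavelets of class $C^{\lceil\beta\rceil}$ [Daubechies (1992), Section 9.3]. Put $\Psi_{jk}(t)=\int_0^t\psi_{jk}$. Compact support and zero mean give $\Psi_{jk}(1)=0$ and
$$\Big\|\sum_kx_k\Psi_{jk}\Big\|\le C2^{-j/2}\max_k|x_k|,\qquad\Big\|\sum_kx_k\psi_{jk}\Big\|_\beta\le C2^{j\gamma/2}\max_k|x_k|.\tag{4.16}$$
A Wiener process $W$ on $[0,1]$ has a uniformly convergent expansion in $t$ and the $\Psi_{jk}(t)$, with independent standard normal coefficients.

*The prior.* Let $J_0\le J$ be the least integers with $2^{J_0}\ge r^{-2}$ and $2^J\ge1/h$. For $j\ge J_0$, put
$$z_j=4(p+|j-J|)^{1/2},\qquad T_j=\begin{cases}J-j+4\eta^{1/2}z_j,&j<J,\\0,&j\ge J.\end{cases}$$
Let $\sigma=(10/n)^{1/2}$, and let the $\xi_{jk}$ be independent, each distributed as $\xi_{T_j}$. On $[0,1]$, define
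$$g=\sigma\eta^{1/2}\sum_{J_0\le j<J}\sum_k\xi_{jk}\Psi_{jk},\qquad F(t)=\frac{t+g(t)}{10},$$
and let $F=F^\circ$ elsewhere.

If $\varepsilon\le\varepsilon_n'$, then $J_0=J$ and $g=0$. Otherwise, (4.16) and equality in (4.2) give
$$\|g'\|_\beta\le C\Big\{\frac{\eta(1+\eta p)}{nh^\gamma}\Big\}^{1/2}\le Cc^{1/2}\le\frac12,\qquad\|g\|\le Cn^{-1/2}\log n.$$
In either case $F(1)=1/10$ and $(F,G^0)\in\mathscr P$.

*Gaussian approximation.* Apply Fact 4.2. At a cost of $1/10$ in probability for each experiment, we may represent $10F_n(t)-t$ as
$$\sigma(1+\eta)^{1/2}W(t)\quad\text{under }(F^\circ,G^\eta),\qquad g(t)+\sigma W(t+g(t))\quad\text{under }(F,G^0).$$
Here $W$ is independent of $g$, and the uniform errors are $O_{\mathbb P}(n^{-1}\log n)=o_{\mathbb P}(\varepsilon)$. In the first representation we have also used $(10/M)^{1/2}=\sigma(1+\eta)^{1/2}+O_{\mathbb P}(1/n)$.

By Lévy's modulus of continuity, replacing $W(t+g(t))$ by $W(t)$ adds an error $O_{\mathbb P}(n^{-3/4}\log n)$. This error occurs only when $\varepsilon>\varepsilon_n'\ge n^{-13/18}$, so it is also $o_{\mathbb P}(\varepsilon)$. It therefore suffices to show that $\sigma(1+\eta)^{1/2}W$ and $\sigma W+g$ are $(\varepsilon,1/5)$-close.

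*Comparison of the two processes.* For each $j\ge J_0$, apply the map of Lemma 4.4, with $z=z_j$ and $T=T_j$, to every coefficient of $(1+\eta)^{1/2}W$ at level $j$. Leave the other $2^{J_0}$ coefficients unchanged. By (4.16), the path $\sigma(1+\eta)^{1/2}W$ moves in sup-norm by at most
$$C\sigma\eta\sum_{j\ge J_0}2^{-j/2}z_je^{-T_j^2/16}\le C\sigma\eta(hp)^{1/2}\le Cc\varepsilon.$$

We now compare the law of the modified coefficients with that of the coefficients of $W+g/\sigma$. Both are product laws. Each unchanged coordinate contributes at most $\eta^2$ to the squared Hellinger distance. By Lemma 4.4 and (4.1), the total is at most
$$2^{J_0}\eta^2+C\eta^2\sum_{j\ge J_0}2^je^{-2p-2|j-J|}\le Cc^2\Big(1+\frac{r^2}he^{-2p}\Big)\le Cc^2.$$
The total variation distance is thus at most $Cc$. For small $c$, the two processes are $(\varepsilon,1/5)$-close, and the proof of Theorem 1.1 is complete. $\square$
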